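# A lower bound for three-term conjugate descent methods under every strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arman et al. proved global convergence of two three-term conjugate descent methods whose descent ratios $r_k=-g_k^Td_k/\|g_k\|^2$ are at least one. We study smaller ratios, for unrestarted methods of the same form in which the coefficient of $-g_k$ is nonnegative. Suppose that $0<r_k\le1-\eta$ for all $k\ge1$. On a strictly convex quadratic, every strong Wolfe line search then leads to a nonstationary limit, as soon as an effective dimension of the initial gradient exceeds $2/\eta$. The order $1/\eta$ is optimal. The bound extends to starting points near the minimizer of a strongly convex function with Lipschitz Hessian. For strongly convex quadratics on a Hilbert space whose Hessian is bounded and has absolutely continuous spectrum, we obtain an exact criterion: a run from a nonoptimal point tends to the minimizer if and only if $\sum_k(r_1\cdots r_k)^2=\infty$.

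**Keywords.** Conjugate descent method, three-term direction, sufficient descent, strong Wolfe line search, lower bound

2010 *Mathematics Subject Classification.* 90C30, 65K05.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$. Conjugate gradient (CG) methods for minimizing $f$ have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.1}$$

where $g_k=g(x_k)$. The Fletcher–Reeves (FR) and conjugate descent (CD) parameters [6] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}}.$$

Throughout, the step-length $\alpha_k>0$ obeys the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le c_1\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-c_2g_k^Td_k,\tag{1.2}$$

with $0<c_1<c_2<1$.

Arman et al. [1] added a third term to the CD direction:

$$d_k=-g_k+\beta_k^{CD}d_{k-1}+t_k\theta_kg_k,\qquad \theta_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}.\tag{1.3}$$

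Their NTTCD method has $t_k=1$, which gives the direction of Zhang, Zhou and Li [13]. Their MNTTCD method switches $t_k$ according to the sign of $\theta_k$. For both methods they prove the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$ with $c=1$, and deduce $\liminf\|g_k\|=0$. We ask how far the constant $c=1$ can be lowered if the line search may be designed to compensate.

The closest earlier results are the following. Dai and Yuan [2] constructed examples in which CD converges to a nonstationary point under (1.2); see also [8]. Gilbert and Nocedal [7] showed that the sufficient condition $|\beta_k|\le\beta_k^{FR}$ cannot be relaxed by a constant factor. Dai and Yuan [3] gave a general sufficient condition on the parameters $\beta_k$, and indicated a sense in which it cannot be weakened. Recent counterexamples for related methods appear in [4, 11]. Such examples exhibit particular failing runs. They leave open whether another line search, possibly one that knows $f$ completely, would succeed.

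Our lower bound holds for all choices of steps in (1.2). Let $E_1,\dots,E_m$ be the projections onto the eigenspaces of the Hessian at the minimizer, and define the *effective dimension*

$$N=\frac{\big(\sum_{i=1}^m\|E_ig_0\|\big)^2}{\|g_0\|^2}\in[1,m].\tag{1.4}$$

If the eigenvalues are simple and the direction of $g_0$ is uniformly random, then $N/n\to2/\pi$ in probability. For the methods of Section 2, we prove that convergence to the minimizer of a strictly convex quadratic requires

$$\sum_{k\ge0}\ \prod_{j=1}^k\frac{-g_j^Td_j}{\|g_j\|^2}\ \ge\ \frac{N}{1+c_2}.\tag{1.5}$$

Neither the condition number nor the gaps between eigenvalues enter (1.5).

Section 2 describes the class of methods. Section 3 proves (1.5), its refinements, and the exact criterion in Hilbert space. Section 4 contains examples showing sharpness, and Section 5 concludes.

## 2 Motivation and the algorithm

It is convenient to use the descent ratio itself as the parameter. We write

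$$d_k=-r_kg_k+\beta_k^{CD}d_{k-1}+\theta_kg_k,\qquad k\ge1.\tag{2.1}$$

The sum of the last two terms is orthogonal to $g_k$, so $g_k^Td_k=-r_k\|g_k\|^2$. We require

$$r_k>0,\qquad r_k\ge\theta_k.\tag{2.2}$$

This says that $d_k$ is a descent direction in which the total coefficient of $-g_k$ is nonnegative.

**Algorithm 1: Three-term CD method with descent ratios $r_k$**

*Step 0:* Take $x_0$, and put $d_0=-g_0$ and $k=0$.

*Step 1:* Pick any $\alpha_k>0$ satisfying (1.2), and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 2:* Increase $k$ by one. Stop if $g_k=0$.

*Step 3:* Pick any $r_k$ satisfying (2.2), form $d_k$ by (2.1), and return to Step 1.

A *run* is any sequence produced in this way from a point with $g_0\ne0$. The following methods are included.

- Direction (1.3) has $r_k=1+(1-t_k)\theta_k$. NTTCD and MNTTCD have $r_k\ge1$ by [1, Lemmas 3.1 and 3.2], so they satisfy (2.2).
- A constant weight $t_k=t$ satisfies (2.2) if $c_2\max\{|t|,|1-t|\}<1$. The CD method is the case $t=0$.
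- A constant ratio $r_k=c\ge c_2$ satisfies (2.2). It gives sufficient descent with constant $c$ regardless of the line search.

All indices and sums below are restricted to those $k$ for which $g_k\neq0$. Put $R_0=w_0=1$ and

$$R_k=r_1\cdots r_k,\qquad w_k=R_k-\theta_kR_{k-1},$$

$$W_k=\sum_{j\le k}w_j,\qquad W=\sum_{j\ge0}w_j,\qquad S_k=\sum_{j\ge k}R_j^2.$$

By (2.2), $w_k\ge0$. Since $|\theta_k|\le c_2$,

$$(1-c_2)\sum_{j\le k}R_j\le W_k\le(1+c_2)\sum_{j\le k}R_j.\tag{2.3}$$

We work with the rescaled directions

$$u_k=\frac{R_k\,d_k}{-g_k^Td_k},\qquad u_{-1}=0.$$

## 3 Convergence analysis

The following assumptions are in force up to Theorem 3.2.

**Assumption 3.1** The function $f$ is twice differentiable and $\mu$-strongly convex, and its Hessian is Lipschitz continuous with constant $\Lambda\ge0$.

**Assumption 3.2** The Hessian $H$ at the minimizer has distinct eigenvalues $\lambda_1,\dots,\lambda_m$, of any multiplicities, with $m\ge2$.

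After a translation, the minimizer is $0$. A run is *successful* if it reaches $0$ or tends to $0$. Put

$$\Delta_k=f(x_k)-f(0),\qquad D=\sqrt{2\Delta_0/\mu},$$

$$\delta=\mu\min_{i\ne j}|\lambda_i^{-1}-\lambda_j^{-1}|,\qquad \omega=1+\frac{\pi\Lambda D}{\mu\delta}.$$

For a quadratic, $\omega=1$. In general, $\omega\to1$ as $x_0\to0$. Strong convexity gives

$$\frac\mu2\|x_k\|^2\le\Delta_k\le\frac{\|g_k\|^2}{2\mu},\qquad \Delta_k-\Delta_{k+1}\le\frac{(g_k^Td_k)^2}{2\mu\|d_k\|^2}=\frac{R_k^2}{2\mu\|u_k\|^2}.\tag{3.1}$$

In particular, $\|x_k\|\le D$ and $\|x_k\|\le\|g_k\|/\mu$.

**Lemma 3.1.** *Every run satisfies*

$$u_k=u_{k-1}-\frac{w_k}{\|g_k\|^2}\,g_k\qquad(k\ge0),\tag{3.2}$$

$$\|u_k\|^2=\|u_{k-1}\|^2+\frac{R_k^2-\theta_k^2R_{k-1}^2}{\|g_k\|^2}\qquad(k\ge1).\tag{3.3}$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$ we have $u_k=R_{k-1}d_k/\|g_k\|^2$, so multiplying (2.1) by $R_{k-1}/\|g_k\|^2$ gives (3.2). Hence $u_k$ and $u_{k-1}$ have the same component orthogonal to $g_k$. Moreover, $g_k^Tu_k=-R_k$ and $g_k^Tu_{k-1}=-\theta_kR_{k-1}$. This proves (3.3). □

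The next lemma is a form of the sufficient condition of Dai and Yuan [3]. For $r_k\ge1$, its proof is essentially the argument of [1].

**Lemma 3.2.** *A run with $\sum_kR_k^2=\infty$ is successful.*

*Proof.* Otherwise $\Delta_k$ decreases to a positive limit, so $\|g_k\|\ge\gamma>0$ for all $k$. By (3.3), $\|u_k\|^2\le\gamma^{-2}\sum_{j\le k}R_j^2$. The Abel–Dini theorem gives

$$\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}\ge\gamma^2\sum_k\frac{R_k^2}{\sum_{j\le k}R_j^2}=\infty.$$

This contradicts Zoutendijk's theorem [14], by which the left side is finite for Wolfe steps on a function that is bounded below and has a Lipschitz gradient on the level set. □

The lower bounds rest on the following identity. It is a balance law for angular momentum. For quadratics, it is a matrix version of the Christoffel–Darboux formula.

**Lemma 3.3.** *For every point $y$ on the line $x_k+\mathbb Rd_k$,*

$$u_ky^T-yu_k^T=\sum_{j\le k}\frac{w_j}{\|g_j\|^2}\big(x_jg_j^T-g_jx_j^T\big).\tag{3.4}$$

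*Proof.* The left side is unchanged when a multiple of $u_k$ is added to $y$. Call its value $\Omega_k$, and put $\Omega_{-1}=0$. Both $\Omega_k$ and $\Omega_{k-1}$ may be evaluated at $y=x_k$. By (3.2), their difference is the $k$th term on the right. □

We also use the Montgomery–Vaughan form of Hilbert's inequality [12]. If real numbers $\xi_1,\dots,\xi_m$ differ pairwise by at least $h>0$, then the matrix with zero diagonal and off-diagonal entries $1/(\xi_i-\xi_j)$ has operator norm at most $\pi/h$.

**Lemma 3.4.** *For every point $y$ on the line $x_k+\mathbb Rd_k$,*

$$N-\omega W_k\le\frac{2\pi\mu}{\delta}\,\|y\|\,\|u_k\|.\tag{3.5}$$

*Proof.* Put $M=H^{-1}$ and

$$G_k=\sum_{j\le k}w_j\frac{g_jg_j^T}{\|g_j\|^2}.$$

Since $w_0=1$ and $w_j\ge0$,

$$G_k\succeq\frac{g_0g_0^T}{\|g_0\|^2},\qquad \operatorname{tr}G_k=W_k.\tag{3.6}$$

Write $x_j=Mg_j+h_j$. Then

$$\|h_j\|\le\frac{\|Hx_j-g_j\|}{\mu}\le\frac{\Lambda\|x_j\|^2}{2\mu}\le\frac{\Lambda D}{2\mu^2}\|g_j\|,$$

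and (3.4) becomes

$$u_ky^T-yu_k^T=MG_k-G_kM+\sum_{j\le k}\frac{w_j}{\|g_j\|^2}\big(h_jg_j^T-g_jh_j^T\big).\tag{3.7}$$

For each $i$, choose a unit vector $z_i$ in the range of $E_i$ with $z_i^Tg_0=\|E_ig_0\|$. Define a linear functional on matrices by

$$\ell(X)=\sum_{i\ne j}\frac{z_i^TXz_j}{\lambda_i^{-1}-\lambda_j^{-1}}.$$

The $z_i$ are orthonormal, so the Montgomery–Vaughan inequality gives

$$|\ell(ab^T)|\le\frac{\pi\mu}{\delta}\|a\|\|b\|\qquad(a,b\in\mathbb R^n).$$

With $z=\sum_iz_i$, (3.6) yields

$$\ell(MG_k-G_kM)=\sum_{i\ne j}z_i^TG_kz_j=z^TG_kz-\sum_iz_i^TG_kz_i\ge N-W_k.$$

Applying $\ell$ to (3.7), we obtain

$$N-W_k\le\frac{2\pi\mu}{\delta}\Big(\|y\|\|u_k\|+\frac{\Lambda D}{2\mu^2}W_k\Big),$$

which is (3.5). □

**Lemma 3.5.** *A successful run satisfies $\mu\|x_k\|\|u_k\|\le\sqrt{2S_k}$ for every $k$.*

*Proof.* Put $Y_j=\mu\Delta_j\|u_j\|^2$. By (3.1), it is enough to prove $Y_k\le S_k$. If $g_{j+1}\ne0$, then (3.3) and (3.1) give

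$$Y_{j+1}\ge\mu\Delta_{j+1}\|u_j\|^2-\tfrac12R_j^2\ge Y_j-R_j^2.$$

Suppose that $\epsilon=Y_k-S_k>0$. Then $Y_j\ge\epsilon+S_j\ge\epsilon+R_j^2$ for all indices $j\ge k$ of the run. By (3.1),

$$\frac{\Delta_{j+1}}{\Delta_j}\ge1-\frac{R_j^2}{2Y_j}\ge\frac1{1+R_j^2/\epsilon}.$$

Thus the run does not stop, and $\Delta_j\ge\Delta_ke^{-S_k/\epsilon}$ for all $j\ge k$. This contradicts success. □

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, every run of Algorithm 1 has the following properties.*

*(i) If $N>\omega W_k$, then*

$$\Delta_{k+1}\ge\Delta_k\left[1+\Big(\frac{2\pi R_k}{\delta(N-\omega W_k)}\Big)^2\right]^{-1}.$$

*(ii) If $N>\omega W$, then the run is infinite and converges to a nonstationary point.*

*(iii) If the run is successful, then for every $k$ with $g_k\ne0$,*

$$N\le\omega W_k+\frac9\delta\sqrt{S_k}.$$

*Proof.* (i) Apply Lemma 3.4 with $y=x_{k+1}$ to bound $1/\|u_k\|$ in (3.1). This gives

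$$\Delta_k-\Delta_{k+1}\le\Big(\frac{2\pi R_k}{\delta(N-\omega W_k)}\Big)^2\,\frac\mu2\|x_{k+1}\|^2.$$

The last factor is at most $\Delta_{k+1}$.

(ii) By (2.3), $\sum R_k<\infty$, and hence $S_0<\infty$. Part (i) shows that the run does not stop and that

$$\Delta_k\ge\Delta_0\exp\Big(-\frac{4\pi^2S_0}{\delta^2(N-\omega W)^2}\Big)\qquad(k\ge0).\tag{3.8}$$

Lemma 3.4 and $\|x_k\|\le D$ give $\inf_k\|u_k\|>0$. By strong convexity,

$$\mu\|x_{k+1}-x_k\|\|u_k\|\le(g_{k+1}-g_k)^Tu_k=(1-\theta_{k+1})R_k\le2R_k.$$

The steps therefore have finite total length, and $x_k$ converges. By (3.8), the limit is not the minimizer.

(iii) Combine Lemma 3.4 for $y=x_k$ with Lemma 3.5, and use $2\pi\sqrt2<9$. □

Part (ii) and (2.3) prove (1.5). They also give the following statement.

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $0<\eta<1$, and suppose that $N>\omega(1+c_2)/\eta$. Then every run with $r_k\le1-\eta$ at all its indices $k\ge1$ converges to a nonstationary point.*

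*Proof.* We have $\sum R_k\le1/\eta$, so $\omega W<N$. □

For the constant ratio $r_k=c$, all strong Wolfe line searches succeed if $c\ge1$. If $c_2\le c<1$, all of them fail on every strictly convex quadratic, from every start with $N>(1+c_2)/(1-c)$. With the value $c_2=0.95$ used in [1] and $c=0.99$, this condition is $N>195$.

For a constant weight $t\ne1$, the corollary covers the runs with $(1-t)\theta_k\le-\eta$. The next result covers unbiased errors, whose distribution may be adapted to $f$ and to the whole past.

**Corollary 3.2.** *Let $f$ be a strictly convex quadratic satisfying Assumption 3.2, and fix $x_0$. Use (1.3) with a constant weight $t\ne1$ such that $c_2\max\{|t|,|1-t|\}<1$. Suppose that the run is adapted to a filtration $(\mathcal F_k)$ and that, whenever $g_k\ne0$,*

$$\mathbb E[\theta_{k+1}\mid\mathcal F_k]=0,\qquad \mathbb E[\theta_{k+1}^2\mid\mathcal F_k]\ge\sigma^2>0.$$

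*Then the probability of success is at most $64/((1-t)^2\sigma^2N)$.*

*Proof.* Put $v=(1-t)^2\sigma^2<1$. We may assume $N>64/v$. In this proof, define $r_k=1+(1-t)\theta_k\in(0,2)$ and $R_k$ also at a terminal index. Consider

$$Z_k=\frac{R_k}{N/2-\sum_{j<k}R_j},$$

stopped at the first index where $Z_k\ge v/16$ or $g_k=0$. Before that index the next denominator is positive, and $Z_{k+1}=r_{k+1}Z_k/(1-Z_k)\le v/4$. Moreover,

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k+2Z_k^2,\qquad \mathbb E[Z_{k+1}^2\mid\mathcal F_k]\ge(1+v)Z_k^2.$$

Hence the stopped process $Z_k-2Z_k^2/v$ is a supermartingale. It is at least $Z_k/2$, and its initial value is at most $2/N$. By the maximal inequality, $Z_k$ reaches $v/16$ with probability at most $64/(vN)$. Outside this event, $\sum R_k\le N/2$. Then $W<N$, and Theorem 3.1(ii) applies. □

In finite dimension the converse of Lemma 3.2 is false, because exact steps with $r_k=1$ terminate on quadratics. In the presence of absolutely continuous spectrum, it holds for every run. The proof uses Kato's smoothness argument for commutators [10] in place of Hilbert's inequality.

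**Theorem 3.2.** *Let $f(x)=\frac12\langle Hx,x\rangle$ on a real Hilbert space, where $H$ is bounded and self-adjoint and $H\succeq\mu I$ with $\mu>0$. Suppose that the spectral measure of $H$ at $g_0$ has a nonzero absolutely continuous part. Then there is a constant $C=C(H,x_0)$ such that every run of Algorithm 1 from $x_0$ is infinite and satisfies*

$$f(x_{k+1})\ge\frac{f(x_k)}{1+CR_k^2}\qquad(k\ge0).\tag{3.9}$$

*The run is successful if and only if $\sum_kR_k^2=\infty$.*

*Proof.* The inequalities (3.1) and Lemmas 3.1–3.3 hold in Hilbert space, with $ab^T$ denoting the operator $y\mapsto\langle y,b\rangle a$. With $M$ and $G_k$ as above,

$$MG_k-G_kM=u_kx_{k+1}^T-x_{k+1}u_k^T.\tag{3.10}$$

The spectral measure $\nu$ of $M$ at $g_0$ also has a nonzero absolutely continuous part. Choose a Borel set $A$ with $\nu(A)>0$ on which $\nu$ has a density $\varrho\le K<\infty$. In the complexified space, put $\psi_\tau=e^{i\tau M}1_A(M)g_0$.

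By the spectral theorem, for each vector $y$ there is a function $h$ such that

$$\langle\psi_\tau,y\rangle=\int_Ae^{i\tau\xi}h(\xi)\varrho(\xi)\,d\xi,\qquad \int_A|h|^2\varrho\,d\xi\le\|y\|^2.$$

The Riemann–Lebesgue lemma and Plancherel's theorem give

$$\lim_{\tau\to\infty}\langle\psi_\tau,y\rangle=0,\qquad \int_{\mathbb R}|\langle\psi_\tau,y\rangle|^2\,d\tau\le2\pi K\|y\|^2.$$

Let $F(\tau)=\langle G_k\psi_\tau,\psi_\tau\rangle$. By (3.6), $F(0)\ge\nu(A)^2/\|g_0\|^2$. Since $G_k$ has finite rank, $F(\tau)\to0$ as $\tau\to\infty$. By (3.10),

$$|F'(\tau)|\le2\,|\langle\psi_\tau,u_k\rangle|\,|\langle\psi_\tau,x_{k+1}\rangle|.$$

Integration and the Cauchy–Schwarz inequality yield

$$\|u_k\|\|x_{k+1}\|\ge b:=\frac{\nu(A)^2}{4\pi K\|g_0\|^2}>0.$$

In particular, $x_{k+1}\ne0$. By (3.1),

$$f(x_k)-f(x_{k+1})\le\frac{R_k^2\|x_{k+1}\|^2}{2\mu b^2}\le\frac{R_k^2}{\mu^2b^2}f(x_{k+1}).$$

This is (3.9). It excludes success when $\sum R_k^2<\infty$, and Lemma 3.2 gives the other implication. □

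## 4 Examples and sharpness

In this section $c_1<1/2$, so that exact steps on quadratics satisfy (1.2).

**Example 4.1.** Let $f$ be a strictly convex quadratic, and let all the norms $\|E_ig_0\|$ be equal. Exact steps with $r_k=1$ give the linear CG method, which stops after $m$ steps [9]. Here $w_k=1$, so $W=m=N$. Thus the strict inequality in Theorem 3.1(ii) cannot be weakened.

**Example 4.2.** On $\ell^2(\mathbb Z)$, let $(Hx)_i=3x_i-x_{i-1}-x_{i+1}$. The Fourier transform turns $H$ into multiplication by $3-2\cos\xi$, so all its spectral measures are absolutely continuous. On this one quadratic, the criterion $\sum R_k^2=\infty$ decides the success of every run from every $x_0\ne0$.

**Example 4.3.** The same borderline appears in large finite dimension. Let $\rho_k>0$ with $\sum\rho_k^2<\infty$. Choose $k$ with $\sum_{j\ge k}\rho_j^2\le36^{-2}$, and take any $n>\max\{1,4\sum_{j\le k}\rho_j\}$. Let

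$$f(x)=\frac12\sum_{i=1}^n\frac{n}{n+i}\,x_i^2,\qquad g_0=(1,\dots,1)^T.$$

Then $N=n$, $\mu=1/2$ and $\delta=1/(2n)$. No run with $R_j\le\rho_j$ for all $j$ is successful. Indeed, if it stopped at or before index $k$, then $W<n/2$, contrary to Theorem 3.1(ii). Otherwise, Theorem 3.1(iii) would give

$$n\le2\sum_{j\le k}\rho_j+\frac{18n}{36}<n.$$

For CD, where $r_k=1+\theta_k$, this locates the admissible decay of the overshoot. If $\theta_k\ge-1/(2k)$ for all large $k$, an infinite run has $\sum R_k^2=\infty$ and succeeds. For any $a>1/2$ and any $k_0$, every run with $\theta_k\le-a/k$ for $k\ge k_0$ fails on this example once $n\ge n_0(a,k_0)$.

It remains to show that the order $1/\eta$ in Corollary 3.1 is optimal. We start from the classical relation between CG coefficients and tridiagonal matrices, which goes back to [9], and change the inner product to produce prescribed line search errors.

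**Theorem 4.1.** *Fix $t\ne1$. There is $c(t)>0$ such that, for all sufficiently small $\eta>0$, some strictly convex quadratic in dimension $n=\lfloor1/(2\eta)\rfloor$ admits a run with*

$$N\ge\frac{c(t)}\eta,\qquad r_k=1+(1-t)\theta_k=1-\eta\quad(1\le k<n),$$

*and with $x_n$ equal to the minimizer. This run belongs both to the method with constant weight $t$ and to the method with constant ratio $1-\eta$.*

*Proof.* Constants in $O(\cdot)$ depend only on $t$. Put $\theta=-\eta/(1-t)$ and $\rho_k=(1-\eta)^k$. Then $\rho_k\in[\frac12,1]$ for $k\le n$.

*The matrix.* Let $e_0,\dots,e_{n-1}$ be the standard basis, and put $e_n=0$. Define

$$p_k=\sqrt{1-16\theta\rho_k}\quad(k\le n-1),\qquad q_k=4|\theta|\sqrt{\rho_k}\quad(k\le n-2),\qquad q_{n-1}=0.$$

Let $Be_k=p_ke_k-q_ke_{k+1}$, and put

$$H=BB^T,\qquad f(x)=\tfrac12x^THx,\qquad G=\frac{I-H}{16\theta}.$$

Since $B$ is invertible, $H$ is positive definite. The matrix $G$ is symmetric and tridiagonal. Its diagonal entries $b_k$ and off-diagonal entries $a_k$ are

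$$b_0=1,\qquad b_k=\rho_k-\theta\rho_{k-1}\quad(k\ge1),\qquad a_k=\tfrac14\operatorname{sign}(\theta)\,p_k\sqrt{\rho_k}\quad(k\le n-2).$$

In row $k$, the diagonal entry is $\rho_k+O(\eta)$, and the off-diagonal entries have absolute sum at most $\frac12\sqrt{\rho_k}+O(\eta)$. Since $\rho-\frac12\sqrt\rho>0.14$ on $[\frac12,1]$, Gershgorin's theorem gives $0\prec G\preceq2I$ for small $\eta$.

*The run.* Put $\gamma_0=1$ and $\gamma_{k+1}=\gamma_kq_k/p_k$. Then $\gamma_k>0$ for $k<n$, and $\gamma_n=0$. Define

$$\hat g_k=\gamma_ke_k\quad(k\le n),\qquad \hat u_k=-\sum_{j\le k}\frac{e_j}{\gamma_j}\quad(k<n).$$

We have $B^T\hat u_k=-(p_k/\gamma_k)e_k$, and therefore

$$H\hat u_k=(p_k/\gamma_k)^2(\hat g_{k+1}-\hat g_k).\tag{4.1}$$

Set $g_k=G^{1/2}\hat g_k$, $u_k=G^{1/2}\hat u_k$ and $x_k=H^{-1}g_k$. The matrices $G$ and $H$ commute, and $\|g_k\|^2=\gamma_k^2b_k$. Hence

$$x_{k+1}=x_k+(\gamma_k/p_k)^2u_k,\qquad u_k=u_{k-1}-\frac{b_k}{\|g_k\|^2}g_k,\qquad x_n=0.\tag{4.2}$$

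From (4.1) and the definition of $G$,

$$g_k^Tu_k=\frac{p_k^2-1}{16\theta}=-\rho_k\quad(k\le n-1),\qquad g_{k+1}^Tu_k=-\frac{q_k^2}{16\theta}=-\theta\rho_k\quad(k\le n-2).$$

Comparing (4.2) with (3.2), we see by induction that these are the iterates and rescaled directions of (2.1) with $r_k=1-\eta$. They have $\theta_k=\theta$ and $w_k=b_k$ for $1\le k<n$, and the last step is exact. On a quadratic,

$$f(x_{k+1})-f(x_k)=\tfrac12(1+\theta_{k+1})\alpha_kg_k^Td_k.$$

So (1.2) and (2.2) hold for small $\eta$.

*The effective dimension.* All $a_k$ are nonzero, so $G$ and $H$ have simple eigenvalues. Let $\varphi$ be a unit eigenvector of $G$ with eigenvalue $\zeta\in(0,2]$. We bound its first entry by an identity of Dombrowski–Fricke type [5]. With $a_{-1}=\varphi_{-1}=0$, put

$$Q_k=a_k^2\varphi_k^2-a_{k-1}a_k\varphi_{k-1}\varphi_{k+1}\qquad(0\le k\le n-2).$$

For $k\ge1$, rows $k$ and $k-1$ of $G\varphi=\zeta\varphi$ give, respectively,

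$$\begin{aligned}
Q_k&=a_k^2\varphi_k^2+a_{k-1}^2\varphi_{k-1}^2-(\zeta-b_k)a_{k-1}\varphi_{k-1}\varphi_k,\\
Q_{k-1}&=a_{k-1}^2\varphi_k^2+a_{k-1}^2\varphi_{k-1}^2-(\zeta-b_{k-1})a_{k-1}\varphi_{k-1}\varphi_k.
\end{aligned}$$

Consequently,

$$Q_k-Q_{k-1}=(a_k^2-a_{k-1}^2)\varphi_k^2+(b_k-b_{k-1})a_{k-1}\varphi_{k-1}\varphi_k.$$

Both differences in parentheses are $O(\eta)$. Summing and using $\|\varphi\|=1$, we get $|Q_k-Q_0|=O(\eta)$ uniformly in $k$. Also $\sum_k|Q_k|\le2\max_ka_k^2\le1$. Averaging over $k$ gives

$$a_0^2\varphi_0^2=Q_0\le\frac1{n-1}+O(\eta)=O(\eta).$$

Since $a_0^2=\frac1{16}+O(\eta)$, it follows that $(\varphi^Tg_0)^2=\zeta\varphi_0^2\le C\eta$, where $C$ depends only on $t$. Summing over an orthonormal eigenbasis, we obtain

$$1=\|g_0\|^2\le\sqrt{C\eta}\,\sum_\varphi|\varphi^Tg_0|=\sqrt{C\eta N}.$$

Thus $N\ge1/(C\eta)$. □

## 5 Conclusion

Within the unrestarted class (2.1)–(2.2), the descent constant $c=1$ of [1] cannot be lowered, whichever strong Wolfe line search is used. On strictly convex quadratics, the largest effective dimension at which ratios $r_k\le1-\eta$ still permit success is of order $1/\eta$ as $\eta\to0$. In the Hilbert space setting of Theorem 3.2, the divergence of $\sum(r_1\cdots r_k)^2$ is necessary and sufficient for every run. We have not determined the best constant in the $1/\eta$ threshold, and for nonquadratic functions our bounds are informative only for starts near the minimizer.
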